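# Multiplier Rules for Optimistic Bilevel Programs with a Jointly Convex Lower Level: Generic Exact Multipliers under the Abadie Condition and Approximate Multipliers without It

Claude

*Autonomous unpublished manuscript*

**Abstract** We study optimistic bilevel programs with a locally Lipschitz upper-level objective and jointly convex, nonsmooth lower-level data. Kohli's Abadie constraint qualification does not by itself guarantee Karush–Kuhn–Tucker multipliers. We prove that it does so for almost every linear perturbation of the upper-level objective, provided that each upper-level convexifactor spans a polytope or comes from a fixed difference-of-convex (DC) decomposition. No closedness condition, partial calmness, or inner semicontinuity is needed. The result is false for lower-level data convex only in the follower's variable. For DC upper-level constraints, we also give an approximate rule with ε-subdifferentials that is necessary without any constraint qualification. Under lower-level regularity, this rule is equivalent to first-order stationarity.

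**Keywords** Bilevel programming problem · Value function · Convexifactor · Constraint qualifications · Generic optimality conditions · ε-subdifferential

**Mathematics Subject Classification** 90C26 · 90C46 · 49J52

## 1 Introduction

In a bilevel program, a leader optimizes subject to the requirement that part of the variables solve a follower's problem [1]. The value function approach of Outrata [2] expresses this requirement by one inequality, $f(x,y)\le V(x)$. Ye and Zhu [3] showed that the usual constraint qualifications (CQs) fail for this inequality, and they proposed partial calmness instead. Dempe, Dutta, and Mordukhovich [4] derived Karush–Kuhn–Tucker (KKT) conditions under partial calmness. Dinh, Mordukhovich, and Nghia [5] treated jointly convex lower levels under partial calmness and a closedness condition. More recently, Bai and Ye [6] have used directional calmness, and Luo [7] has used a tangential form of quasinormality.

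Another line of work uses CQs of Abadie type, as in Ye [8]. Kohli [9, Theorem 5.1] stated a KKT rule in terms of convexifactors for a jointly convex lower level. Its hypotheses are a nonsmooth Abadie condition ($\partial^*$-ACQ), lower-level regularity, inner semicompactness or inner semicontinuity of the solution map, and a bounded convexifactor of the objective. Corrections were published by Kohli [10] and Gadhi [11].

Two difficulties remain. First, $\partial^*$-ACQ gives only an inclusion in the *closure* of the cone generated by the constraints. One usually obtains multipliers by assuming this cone to be closed, and otherwise they may not exist (Example 5.1). Second, $\partial^*$-ACQ fails for simple smooth problems. Asymptotic KKT conditions [12, 13] need no CQ, but they can hold at points with a feasible descent direction (Example 5.3).

We prove one theorem for each difficulty.

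Theorem 5.1 shows that, for almost every vector $a$, exact multipliers exist at every local solution of the problem with objective $F-\langle a,\cdot\rangle$ at which $\partial^*$-ACQ holds and $V$ is subdifferentiable. The constraints are not perturbed, and their cone need not be closed. The other hypotheses of [9] listed above are not needed, except that lower-level regularity is used to express $\partial V$ through lower-level multipliers. The convexifactors of the upper-level constraints must be admissible in the sense of Sect. 4. Examples show that neither this restriction nor the exceptional null set can be dropped.

Theorem 5.2 needs neither a CQ nor a perturbation, but it assumes DC upper-level constraints. It gives an approximate rule built from ε-subdifferentials at the reference point. Under a condition weaker than lower-level regularity, the best accuracy of the rule equals the rate of steepest feasible descent, as measured by the convexifactor.

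Generic optimality conditions are known for smooth programs with perturbed constraints [14], for convex and lower-$C^2$ functions [15], and for semialgebraic problems [16]. Our problem belongs to none of these classes. We combine the theorem of Drusvyatskiy and Lewis [15] with a contact set argument modelled on Jensen's lemma [17, Lemma A.3], in which an arbitrary convex function replaces the quadratic.

The use of all ε-subgradients of a concave part goes back to Hiriart-Urruty [18]. It was developed for local optimality by Dür [19] and Bomze and Lemaréchal [20], and for DC constraints by Correa, López, and Pérez-Aros [21]. These works concern DC objectives. We also borrow the cone construction of Jeyakumar, Lee, and Dinh [22] from convex programming. Our additional ingredient is a description of the tangent cone without the Slater-type condition used in [23], which the value function constraint cannot satisfy.

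Section 2 collects the tools, and Sect. 3 states the problem. Section 4 treats the regularity conditions and the tangent cone. Section 5 contains the optimality conditions and the examples, and Sect. 6 concludes.

## 2 Tools of Analysis

We write $\mathbb B$ for the closed Euclidean unit ball of $\mathbb R^N$, vol for Lebesgue measure, and $\Pi_Y$ for the orthogonal projection onto a subspace $Y$. For a nonempty set $S$, let
$$\sigma_S(d):=\sup_{\xi\in S}\langle \xi,d\rangle,\qquad S^-:=\{d:\sigma_S(d)\le0\}.$$
The contingent cone $T(S,z)$ consists of the limits of sequences $d^k$ such that $z+t_kd^k\in S$ for some $t_k\downarrow0$.

For nonempty convex sets, we put $\operatorname{cone}C:=[0,\infty)\,C$ and recall from [26, Sect. 6] that relative interiors satisfy
$$\operatorname{ri}(C_1+C_2)=\operatorname{ri}C_1+\operatorname{ri}C_2,\qquad \operatorname{ri}\operatorname{cone}C=(0,\infty)\operatorname{ri}C. \tag{1}$$

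**Definition 2.1** ([24, 25]) Let $F^-(z,d)$ and $F^+(z,d)$ be the lower and upper limits of $(F(z+td)-F(z))/t$ as $t\downarrow0$. A closed set $\partial^*F(z)$ is an *upper convexifactor* (UCF) of $F$ at $z$ if its support function majorizes $F^-(z,\cdot)$. It is an *upper semiregular convexifactor* (USRCF) if its support function majorizes $F^+(z,\cdot)$.

**Definition 2.2** Let $h$ be convex and finite at $z$, and let $\varepsilon\ge0$. Then
$$\partial_\varepsilon h(z):=\{\xi: h(z')\ge h(z)+\langle\xi,z'-z\rangle-\varepsilon\ \text{ for all }z'\}.$$
We write $\partial h:=\partial_0h$ and $\partial h(E):=\bigcup_{z\in E}\partial h(z)$.

We shall use three known results.

**Lemma 2.1** (Superadditivity of the Monge–Ampère measure [27, Lemma 2.9]) *If $h_1,h_2:\mathbb R^N\to\mathbb R$ are convex and $E$ is compact, then $\operatorname{vol}\partial(h_1+h_2)(E)\ge\operatorname{vol}\partial h_1(E)+\operatorname{vol}\partial h_2(E)$.*

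**Lemma 2.2** (Drusvyatskiy and Lewis [15], based on Larman [28]) *Let $h:\mathbb R^N\to\mathbb R$ be convex. For almost every $a$, every $z$ with $a\in\partial h(z)$ satisfies $a\in\operatorname{ri}\partial h(z)$.*

**Lemma 2.3** (Hoffman [29]) *Let $D$ be a polyhedron and $\Pi$ a linear map. There is $M>0$ such that, for all $e\in D$ and $w\in\Pi(D)$, some $e'\in D$ satisfies $\Pi e'=w$ and $\|e'-e\|\le M\|\Pi e-w\|$.*

## 3 Bilevel Programming Problem

Write $z=(x,y)\in\mathbb R^{n_1}\times\mathbb R^{n_2}=\mathbb R^N$. We consider
$$\text{(BLPP)}\qquad \min_{x,y}F(x,y)\quad\text{s.t.}\quad G_j(x,y)\le0,\ j\in J,\quad y\in\psi(x),$$
where $\psi(x)$ is the solution set and $V(x)\in[-\infty,+\infty]$ is the optimal value of
$$\min_y f(x,y)\quad\text{s.t.}\quad g_i(x,y)\le0,\ i\in I.$$
The index sets are finite and all data are real valued. Throughout, $F$ is locally Lipschitz, and $f$ and the $g_i$ are convex in $(x,y)$. Hence $V$ is convex.

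We fix a partition $J=J_1\cup J_2$. For $j\in J_1$, we fix a decomposition $G_j=G_j^1-G_j^2$ into finite convex functions. For $j\in J_2$, the function $G_j$ is arbitrary.

The feasible set is
$$X=\{z: f(z)\le V(x),\ g_i(z)\le0\ (i\in I),\ G_j(z)\le0\ (j\in J)\}.$$
A *local solution* is a local minimizer of $F$ on $X$. A local optimistic solution, together with a best response for the leader, is a local solution in this sense [9, Remark 3.1].

For $a\in\mathbb R^N$, we denote by (BLPP$_a$) the problem with the same feasible set and the objective
$$F_a:=F-\langle a,\cdot\rangle.$$

## 4 Regularity Conditions and Constraint Qualifications

Fix $\bar z=(\bar x,\bar y)\in X$. Let $\bar I,\bar J,\bar J_1,\bar J_2$ be the sets of indices in $I,J,J_1,J_2$ that are active at $\bar z$.

As in [4, 9], $\bar z$ is *lower-level regular* if the relations $\sum_{i\in\bar I}\lambda_iv_i=0$, $\lambda_i\ge0$, and $(u_i,v_i)\in\partial g_i(\bar z)$ force all $\lambda_i=0$. We also use a condition of bounded subgradients.

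**(BS)** There is $R$ such that $\partial V(x)\cap R\mathbb B\ne\emptyset$ for all $(x,y)\in X$ near $\bar z$.

Lower-level regularity implies (BS). Indeed, separation gives $v$ with $g_i'(\bar z;(0,v))<0$ for all $i\in\bar I$, so the follower has a Slater point at $\bar x$. Thus $V<+\infty$ near $\bar x$. Being convex and finite at $\bar x$, the function $V$ is then Lipschitz near $\bar x$.

We call nonempty UCFs $\partial^*G_j(\bar z)$, $j\in\bar J$, *admissible* if:

- $\partial^*G_j(\bar z)\subseteq\partial G_j^1(\bar z)-\partial G_j^2(\bar z)$ for $j\in\bar J_1$;
- $\operatorname{conv}\partial^*G_j(\bar z)$ is a polytope for $j\in\bar J_2$.

The first case includes the Clarke, Michel–Penot, and Mordukhovich subdifferentials. The second includes gradients and all finite convexifactors. For the convex functions $g_i$, we always use $\partial g_i(\bar z)$, which is their smallest convex UCF.

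For a nonempty convex set $P\subseteq\partial V(\bar x)$, put
$$A(P):=\big(\partial f(\bar z)-P\times\{0\}\big)\cup\bigcup_{i\in\bar I}\partial g_i(\bar z)\cup\bigcup_{j\in\bar J}\operatorname{conv}\partial^*G_j(\bar z).$$
We say that **ACQ($P$)** holds if $A(P)^-\subseteq T(X,\bar z)$. The weakest of these conditions, with $P=\partial V(\bar x)$, is the $\partial^*$-ACQ of [9].

For the rest of this section, let $J_2=\emptyset$. We show that an ε-version of the Abadie condition always holds.

Let $\Lambda$ be the disjoint union of $\{0\}$, $\bar I$, and $\bar J$. Define
$$(h_0,H_0):=(f,V),\qquad(h_i,H_i):=(g_i,0),\qquad(h_j,H_j):=(G_j^1,G_j^2),$$
where $V$ is regarded as a function of $z$. Then $h_l(\bar z)=H_l(\bar z)$ for $l\in\Lambda$. Near $\bar z$, the set $X$ is described by the inequalities $h_l\le H_l$, $l\in\Lambda$.

A *test* is a family $\theta=(q_l,\varepsilon_l)_{l\in\Lambda}$ with $\varepsilon_l\ge0$ and $q_l\in\partial_{\varepsilon_l}H_l(\bar z)$, where $(q_i,\varepsilon_i)=(0,0)$ for $i\in\bar I$. In particular, $q_0=(p,0)$ with $p\in\partial_{\varepsilon_0}V(\bar x)$. Let $\Theta(R,r)$ be the set of tests with $\|p\|\le R$ and all $\varepsilon_l\le r$. This set is bounded, since the $G_j^2$ are finite.

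The *linearized cone* $L(\theta)$ is the convex cone of all $d$ for which some $\gamma\ge0$ satisfies
$$\langle\xi-q_l,d\rangle\le\gamma(\alpha-\varepsilon_l)\quad\text{for all }l\in\Lambda,\ \alpha\ge0,\ \xi\in\partial_\alpha h_l(\bar z). \tag{2}$$

**Proposition 4.1** *Let $J_2=\emptyset$.*

(i) *If $\theta^k\in\Theta(R,r_k)$, $r_k\to0$, $d^k\in L(\theta^k)$, and $d^k\to d$, then $d\in T(X,\bar z)$.*

(ii) *Under* (BS), *every $d\in T(X,\bar z)$ is such a limit.*

*Proof* Suppose that $(d,\gamma)$ satisfies (2), and let $t>0$ with $t\gamma\le1$. Take $\xi\in\partial h_l(\bar z+td)$ and put
$$\alpha:=h_l(\bar z)-h_l(\bar z+td)+t\langle\xi,d\rangle.$$
Then $\alpha\ge0$ and $\xi\in\partial_\alpha h_l(\bar z)$. By (2),
$$h_l(\bar z+td)-h_l(\bar z)=t\langle\xi,d\rangle-\alpha\le t\langle q_l,d\rangle-t\gamma\varepsilon_l. \tag{3}$$

(i) Let $\gamma_k$ correspond to $d^k$. Passing to a subsequence, we may assume that $q_l^k\to q_l$ and $\gamma_k\to\gamma\in[0,\infty]$. Since $\varepsilon_l^k\to0$, we have $q_l\in\partial H_l(\bar z)$.

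If $\gamma=\infty$, then (3) with $t_k=1/\gamma_k$ gives
$$h_l(\bar z+t_kd^k)\le H_l(\bar z)+t_k\langle q_l^k,d^k\rangle-\varepsilon_l^k\le H_l(\bar z+t_kd^k).$$
Thus $\bar z+t_kd^k\in X$ for large $k$.

If $\gamma<\infty$, fix $t>0$ with $t\gamma<1$ and let $k\to\infty$ in (3). We get
$$h_l(\bar z+td)\le H_l(\bar z)+t\langle q_l,d\rangle\le H_l(\bar z+td).$$
Thus $\bar z+td\in X$ for all small $t$. In both cases, $d\in T(X,\bar z)$.

(ii) Let $z^k=\bar z+t_kd^k\in X$ with $t_k\downarrow0$ and $d^k\to d$. By (BS), we can choose bounded sequences $q_l^k\in\partial H_l(z^k)$. Put
$$\varepsilon_l^k:=H_l(\bar z)-H_l(z^k)+t_k\langle q_l^k,d^k\rangle\ge0.$$
Then $q_l^k\in\partial_{\varepsilon_l^k}H_l(\bar z)$, so these data form a test $\theta^k$. Also $\varepsilon_l^k\to0$, because $H_l(z^k)\ge h_l(z^k)\to H_l(\bar z)$. For $\xi\in\partial_\alpha h_l(\bar z)$, we have
$$t_k\langle\xi,d^k\rangle-\alpha\le h_l(z^k)-h_l(\bar z)\le H_l(z^k)-H_l(\bar z)=t_k\langle q_l^k,d^k\rangle-\varepsilon_l^k.$$
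This is (2) with $\gamma=1/t_k$. □

## 5 Optimality Conditions

We first prove three lemmas. Part (ii) of the first is the opening step of the proof in [9].

**Lemma 5.1** *Let $\bar z\in X$.*

(i) *The closed convex hull of any USRCF of $F$ at $\bar z$ contains a compact convex USRCF.*

(ii) *If $B$ is a USRCF of $F$ at a local solution $\bar z$ of* (BLPP$_a$), *then $\sigma_B(d)\ge\langle a,d\rangle$ for all $d\in T(X,\bar z)$.*

*Proof* (i) Let $\sigma$ be the support function of the given USRCF, and let $\ell$ be a Lipschitz constant of $F$ near $\bar z$. Put $\pi(d):=\inf_e\{\sigma(e)+\ell\|d-e\|\}$. Since $F^+(\bar z,\cdot)$ is $\ell$-Lipschitz,
$$F^+(\bar z,\cdot)\le\pi\le\min\{\sigma,\ell\|\cdot\|\}.$$
Thus $\pi$ is finite and sublinear, and it is the support function of the required set.

(ii) Let $\bar z+t_kd^k\in X$ with $t_k\downarrow0$ and $d^k\to d$. By the Lipschitz property,
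$$F_a(\bar z+t_kd)=F_a(\bar z+t_kd^k)+o(t_k)\ge F_a(\bar z)+o(t_k).$$
Hence $\sigma_B(d)\ge F^+(\bar z,d)\ge\langle a,d\rangle$. □

**Lemma 5.2** *Let $B$ be nonempty, compact, and convex, and let $L$ be a convex cone containing $0$. Then*
$$\operatorname{dist}(0,B+L^-)=\max\{-\sigma_B(d):d\in\operatorname{cl}L,\ \|d\|\le1\}.$$

*Proof* Every nonempty closed convex set $S$ satisfies $\operatorname{dist}(0,S)=\max_{\|d\|\le1}(-\sigma_S(d))$. The support function of $B+L^-$ equals $\sigma_B$ on $\operatorname{cl}L$ and $+\infty$ elsewhere. □

The third lemma is the key to Theorem 5.1. It says that, generically, an objective grows linearly across every kink of a given convex function at the minimizer. The convex function need not be related to the objective.

**Lemma 5.3** *Let $S\subset\mathbb R^N$ be nonempty and compact, let $u:S\to\mathbb R$ be continuous, and let $\chi:\mathbb R^N\to\mathbb R$ be convex. Put $Y(z):=\operatorname{span}(\partial\chi(z)-\partial\chi(z))$. For almost every $a$, there are $\bar z\in S$ and $c>0$ such that*
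$$u(z)-u(\bar z)-\langle a,z-\bar z\rangle\ge c\big(\|z-\bar z\|^2+\|\Pi_{Y(\bar z)}(z-\bar z)\|\big)\quad\text{for all }z\in S. \tag{4}$$
*In particular, $\bar z$ is the only minimizer of $u-\langle a,\cdot\rangle$ on $S$.*

*Proof* Let $\varphi:=\chi+\|\cdot\|^2$, and choose $M$ with $\partial\varphi(S)\subseteq M\mathbb B$. Fix $R,t>0$. Put $w:=u-t\varphi$ on $S$, and define
$$w^*(b):=\max_{z\in S}\{\langle b,z\rangle-w(z)\},\qquad\hat w(z):=\max_{\|b\|\le R}\{\langle b,z\rangle-w^*(b)\}.$$
The function $\hat w$ is convex and $R$-Lipschitz on $\mathbb R^N$, and $\hat w\le w$ on $S$. The contact set $E:=\{z\in S:\hat w(z)=w(z)\}$ is compact.

If $\|b\|\le R$ and $z$ attains the maximum in $w^*(b)$, then $z\in E$ and $b\in\partial\hat w(z)$. Hence $\partial\hat w(E)=R\mathbb B$. By the sum rule and Lemma 2.1, the compact set $Z:=\partial(\hat w+t\varphi)(E)$ satisfies
$$Z\subseteq(R+tM)\mathbb B,\qquad\operatorname{vol}Z\ge\operatorname{vol}(R\mathbb B). \tag{5}$$

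By Lemma 2.2 and (1), almost every $a\in Z$ can be written as
$$a=b+t(2\bar z+\xi),\qquad\bar z\in E,\quad b\in\partial\hat w(\bar z),\quad\xi\in\operatorname{ri}\partial\chi(\bar z).$$
For $z\in S$, we have $w(z)\ge\hat w(z)\ge w(\bar z)+\langle b,z-\bar z\rangle$. This gives
$$u(z)-u(\bar z)-\langle a,z-\bar z\rangle\ge t\big(\|z-\bar z\|^2+\chi(z)-\chi(\bar z)-\langle\xi,z-\bar z\rangle\big).$$
There is $\beta>0$ with $\xi+(Y(\bar z)\cap\beta\mathbb B)\subseteq\partial\chi(\bar z)$. Therefore
$$\chi(z)-\chi(\bar z)-\langle\xi,z-\bar z\rangle\ge\beta\|\Pi_{Y(\bar z)}(z-\bar z)\|,$$
and (4) follows for almost every $a\in Z$.

By (5), the vectors $a\in R\mathbb B$ for which the assertion fails form a set of outer measure at most
$$\operatorname{vol}((R+tM)\mathbb B)-\operatorname{vol}(R\mathbb B).$$
This set does not depend on $t$. Letting $t\downarrow0$ shows that it is null, and $R$ was arbitrary. □

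For $\bar z\in X$, let $W(\bar z)$ be the linear span of the sets
$$\partial f(\bar z)-\partial V(\bar x)\times\{0\},\qquad\partial g_i(\bar z)\ \ (i\in\bar I),\qquad\partial G_j^1(\bar z)-\partial G_j^2(\bar z)\ \ (j\in\bar J_1).$$

**Theorem 5.1** *Under the standing assumptions of Sect. 3, there is a Lebesgue null set $\mathcal N\subset\mathbb R^N$ such that the following hold for every $a\notin\mathcal N$ and every local solution $\bar z$ of* (BLPP$_a$).

(a) *There is $c>0$ such that, for all $z\in X$ near $\bar z$,*
$$F_a(z)\ge F_a(\bar z)+c\big(\|z-\bar z\|^2+\|\Pi_{W(\bar z)}(z-\bar z)\|\big).$$

(b) *Let $\partial^*F(\bar z)$ be any USRCF of $F$, and let the $\partial^*G_j(\bar z)$ be admissible. Suppose that* ACQ($P$) *holds for a nonempty convex set $P\subseteq\partial V(\bar x)$. Then there are $p\in\operatorname{ri}P$ and multipliers $\lambda>0$, $\mu_i>0$ $(i\in\bar I)$, $\tau_j>0$ $(j\in\bar J_1)$, and $\tau_j\ge0$ $(j\in\bar J_2)$ such that*
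$$a\in\overline{\operatorname{conv}}\,\partial^*F(\bar z)+\lambda\big(\partial f(\bar z)-(p,0)\big)+\sum_{i\in\bar I}\mu_i\partial g_i(\bar z)+\sum_{j\in\bar J}\tau_j\operatorname{conv}\partial^*G_j(\bar z). \tag{6}$$

(c) *If, in addition to the hypotheses of* (b), *$\bar z$ is lower-level regular, then there are $\lambda_i\ge0$ such that*
$$(p,0)\in\partial f(\bar z)+\sum_{i\in I}\lambda_i\partial g_i(\bar z),\qquad\lambda_ig_i(\bar z)=0\quad(i\in I). \tag{7}$$

*Proof* We may assume that $X\neq\emptyset$, so $V$ is finite somewhere. For $R\in\mathbb N$, let $V_R$ be the supremum of the affine minorants of $V$ whose slopes have norm at most $R$. It is either finite and convex, or identically $-\infty$. In both cases,
$$\chi_R(z):=\max\{f(z),V_R(x)\}+\sum_{i\in I}\max\{g_i(z),0\}+\sum_{j\in J_1}\max\{G_j^1(z),G_j^2(z)\}$$
is finite and convex.

Apply Lemma 5.3 with $u=F$, $\chi=\chi_R$, and $S=U\cap\operatorname{cl}X$. Here $R$ runs through $\mathbb N$, and $U$ runs through the closed balls with rational center and radius that meet $X$. Let $\mathcal N$ be the union of these countably many exceptional sets. Fix $a\notin\mathcal N$ and a local solution $\bar z$ of (BLPP$_a$).

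(a) By continuity of $F$, the point $\bar z$ minimizes $F_a$ on $U\cap\operatorname{cl}X$ for one of these balls with $\bar z\in\operatorname{int}U$. By the uniqueness in Lemma 5.3, (4) holds at this $\bar z$ for every $\chi_R$. It remains to find $R$ with $W(\bar z)\subseteq Y(\bar z)$.

If finite convex functions $h$ and $H$ agree at $\bar z$, then $\partial\max\{h,H\}(\bar z)$ contains both $\partial h(\bar z)$ and $\partial H(\bar z)$. By the sum rule, $Y(\bar z)$ therefore contains $\partial g_i(\bar z)$ for $i\in\bar I$ and $\partial G_j^1(\bar z)-\partial G_j^2(\bar z)$ for $j\in\bar J_1$. This suffices if $\partial V(\bar x)=\emptyset$.

Otherwise, take $R$ larger than the norm of some element of $\partial V(\bar x)$. Then $V_R(\bar x)=V(\bar x)=f(\bar z)$ and $\partial V(\bar x)\cap R\mathbb B\subseteq\partial V_R(\bar x)$. Hence
$$\partial f(\bar z)-(p,0)\subseteq Y(\bar z)\quad\text{for all }p\in\partial V(\bar x)\cap R\mathbb B.$$
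The sets $\partial V(\bar x)\cap R\mathbb B$ and $\partial V(\bar x)$ have the same affine hull. So the inclusion holds for all $p\in\partial V(\bar x)$, which proves (a).

(b) Let $B\subseteq\overline{\operatorname{conv}}\,\partial^*F(\bar z)$ be a compact convex USRCF, given by Lemma 5.1(i). Let $C_l$ run through the convex sets
$$\partial f(\bar z)-P\times\{0\},\qquad\partial g_i(\bar z)\ \ (i\in\bar I),\qquad\operatorname{conv}\partial^*G_j(\bar z)\ \ (j\in\bar J_1).$$
Put
$$K:=\sum_l\operatorname{cone}C_l,\qquad D:=\sum_{j\in\bar J_2}\operatorname{cone}\operatorname{conv}\partial^*G_j(\bar z),$$
where an empty sum is $\{0\}$. By admissibility, $K\subseteq W(\bar z)$ and $D$ is polyhedral. By the bipolar theorem, $A(P)^{--}=\operatorname{cl}(K+D)$.

Choose $\kappa\in\operatorname{ri}K$ with $\|\kappa\|\le c$. Since $\kappa\in W(\bar z)$, part (a) shows that $\bar z$ is also a local solution of (BLPP$_{a-\kappa}$). By Lemma 5.1(ii) and ACQ($P$),
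$$\sigma_B(d)\ge\langle a-\kappa,d\rangle\quad\text{for all }d\in A(P)^-.$$
Lemma 5.2, applied to $B-(a-\kappa)$, gives $a-\kappa\in B+\operatorname{cl}(K+D)$. Thus there are $\zeta\in B$, $k_n\in K$, and $e_n\in D$ with
$$k_n+e_n\to a-\zeta-\kappa.$$

We now remove the limit. Let $\Pi$ be the orthogonal projection onto $K^\perp$. Then $\Pi e_n\to\Pi(a-\zeta)$, and this limit belongs to the closed cone $\Pi(D)$. Lemma 2.3 gives $e_n'\in D$ with $\Pi e_n'=\Pi(a-\zeta)$ and $e_n'-e_n\to0$. The vectors
$$r_n:=a-\zeta-\kappa-k_n-e_n'$$
lie in $\operatorname{span}K$ and tend to zero. For large $n$, we have $\kappa+r_n\in\operatorname{ri}K$, and hence
$$a-\zeta-e_n'=k_n+(\kappa+r_n)\in K+\operatorname{ri}K\subseteq\operatorname{ri}K.$$
By (1),
$$\operatorname{ri}K=\sum_l(0,\infty)\operatorname{ri}C_l,\qquad\operatorname{ri}\big(\partial f(\bar z)-P\times\{0\}\big)=\operatorname{ri}\partial f(\bar z)-(\operatorname{ri}P)\times\{0\}.$$
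This yields (6) with the stated signs.

(c) Since $p\in\partial V(\bar x)$, every $z$ with all $g_i(z)\le0$ satisfies
$$f(z)\ge V(x)\ge f(\bar z)+\langle p,x-\bar x\rangle.$$
So $\bar z$ minimizes $f(z)-\langle p,x\rangle$ subject to these constraints. This convex program has a Slater point, and (7) is its KKT system. □

**Remark 5.1** Take $P=\partial V(\bar x)$. Projecting (7) onto the two factors gives
$$p\in\partial_xf(\bar z)+\sum_i\lambda_i\partial_xg_i(\bar z),\qquad0\in\partial_yf(\bar z)+\sum_i\lambda_i\partial_yg_i(\bar z).$$
Thus (6) and (7) imply conditions (i)–(iii) of [9, Theorem 5.1] for $F_a$, with $y^*=\bar y$ and with the sign of the constraint terms corrected. If $\partial^*F(\bar z)$ is bounded, as in [9], its convex hull is closed and no closure occurs at all.

We now drop both the Abadie condition and the perturbation. Let $J_2=\emptyset$, and let $B$ be a compact convex USRCF of $F$ at $\bar z\in X$. Given a test $\theta$ and numbers $\eta\ge0$ and $\delta>0$, consider the following system in the nonnegative unknowns $\lambda,\mu_i,\tau_j,\alpha_l$:
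$$0\in B+\lambda\big(\partial_{\alpha_0}f(\bar z)-(p,0)\big)+\sum_{i\in\bar I}\mu_i\partial_{\alpha_i}g_i(\bar z)+\sum_{j\in\bar J}\tau_j\big(\partial_{\alpha_j}G_j^1(\bar z)-q_j\big)+\eta\mathbb B, \tag{8}$$
$$\lambda(\alpha_0-\varepsilon_0)+\sum_{i\in\bar I}\mu_i\alpha_i+\sum_{j\in\bar J}\tau_j(\alpha_j-\varepsilon_j)\le\delta. \tag{9}$$
We say that *the rule holds with accuracy $\eta$* if, for every $R$, there is $r>0$ such that (8)–(9) is solvable for all $\theta\in\Theta(R,r)$ and all $\delta>0$. Define the *descent rate*
$$\rho:=\max\{-\sigma_B(d):d\in T(X,\bar z),\ \|d\|\le1\}\ge0.$$

**Theorem 5.2** *Let $J_2=\emptyset$ and $\bar z\in X$, and let $B$ be a compact convex USRCF of $F$ at $\bar z$.*

(a) *The rule holds with every accuracy $\eta>\rho$. In particular, at a local solution of* (BLPP), *it holds with every accuracy $\eta>0$.*

(b) *Under* (BS), *the rule fails for every $\eta<\rho$. Hence, under* (BS), *it holds for all $\eta>0$ if and only if $\sigma_B\ge0$ on $T(X,\bar z)$.*

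*Proof* Fix a test $\theta$, and consider the convex cone
$$Q:=\big(\{0\}\times[0,\infty)\big)+\sum_{l\in\Lambda}\operatorname{cone}\{(\xi-q_l,\alpha-\varepsilon_l):\alpha\ge0,\ \xi\in\partial_\alpha h_l(\bar z)\}.$$
System (8)–(9) says that $\|\zeta+\nu\|\le\eta$ for some $\zeta\in B$ and some $\nu$ with $(\nu,\delta)\in Q$.

The polar $Q^-$ consists of the pairs $(d,-\gamma)$ with $\gamma\ge0$ that satisfy (2). By the bipolar theorem,
$$L(\theta)^-=\{\nu:(\nu,0)\in\operatorname{cl}Q\}.$$
Put $\rho(\theta):=\operatorname{dist}(0,B+L(\theta)^-)$. The last identity has two consequences.

- If $\rho(\theta)<\eta$, the system is solvable for every $\delta>0$. Indeed, $Q$ is stable under increasing the last coordinate.
- If the system is solvable for every $\delta>0$, then $\rho(\theta)\le\eta$. Indeed, the corresponding pairs $(\zeta,\nu)$ are bounded and have a cluster point as $\delta\downarrow0$.

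(a) Suppose that the rule fails with accuracy $\eta$. Then there are $R$ and $\theta^k\in\Theta(R,1/k)$ with $\rho(\theta^k)\ge\eta$. Lemma 5.2 gives $d^k\in L(\theta^k)\cap\mathbb B$ with $-\sigma_B(d^k)\ge\eta-1/k$. By Proposition 4.1(i), any cluster point of $d^k$ lies in $T(X,\bar z)$. Hence $\rho\ge\eta$. At a local solution, $\rho=0$ by Lemma 5.1(ii).

(b) Suppose that the rule holds with accuracy $\eta$, and let $d\in T(X,\bar z)\cap\mathbb B$. Take $\theta^k$ and $d^k\to d$ from Proposition 4.1(ii). For large $k$, we have $\rho(\theta^k)\le\eta$, so $-\sigma_B(d^k)\le\eta\|d^k\|$ by Lemma 5.2. Passing to the limit gives $\rho\le\eta$. □

**Remark 5.2** If $\sigma_B$ is the directional derivative of $F$, then $\rho=0$ is exactly Bouligand stationarity. This is the case when $F$ is Clarke regular and $B$ is its Clarke subdifferential. If $\partial V(\bar x)=\emptyset$, then $\Theta(R,r)$ is empty for small $r$, and part (a) gives no information. Lower-level regularity excludes this case.

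Our first example shows that the null set in Theorem 5.1 is needed. It also shows that the theorem applies where closedness and partial calmness both fail.

**Example 5.1** Let $x\in\mathbb R$, $y\in\mathbb R^3$, $I=J=\emptyset$, and
$$F=|x|+y_2+3y_3,\qquad f=\sqrt{y_1^2+y_2^2}-y_1+\max\{|x|,|y_3|\}+y_3^2.$$
Then $V(x)=|x|$ and $\psi(x)=[0,\infty)\times\{0\}\times\{0\}$. At the origin,
$$A(\partial V(0))^-=\{0\}\times[0,\infty)\times\{0\}\times\{0\},$$
so $\partial^*$-ACQ holds. Let $\Delta:=\{(c_1,c_2):(c_1+1)^2+c_2^2\le1\}$. The cone generated by $A(\partial V(0))$ is $\mathbb R\times\operatorname{cone}\Delta\times\mathbb R$. It is not closed, since $\operatorname{cone}\Delta=\{c_1<0\}\cup\{0\}$.

Let $a=(a_0,a_1,a_2,a_3)$ with $\|a\|<1$ and $a_1\le0$. The origin solves (BLPP$_a$). Partial calmness fails there: for any $\lambda$, at the points $(x,0,0,-|x|)$ with $a_0x\ge0$, we have
$$F_a+\lambda(f-V)\le-|x|+\lambda x^2.$$
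With $\partial^*F(0)=\partial F(0)$, multipliers exist if and only if $(a_1,a_2-1)\in\operatorname{cone}\Delta$, that is, if and only if $a_1<0$.

For $a=0$, all hypotheses of [9, Theorem 5.1] hold, but its conclusion fails with either sign of the constraint terms. Moreover, the $(y_1,y_2)$-components of $\partial_\alpha f(0)$ lie in $\Delta$ for every $\alpha$. Hence $\eta=0$ is not allowed in Theorem 5.2(a).

The next example shows that joint convexity cannot be weakened to convexity in $y$. It uses a measure on a curve that charges no singular set of a convex function, an idea from optimal transport; see Gigli [30].

**Example 5.2** Choose $s\in C^1(\mathbb R)$ whose derivative is approximately differentiable at almost no point of $[0,1]$. Continuous functions with this property exist [31]. Let $m$ be the image of Lebesgue measure on $[0,1]$ under $x\mapsto(x,s(x))$.

Every $C^2$ curve is $m$-null. Otherwise, $s$ would agree with a $C^2$ function on a set of positive measure, and $s'$ would be approximately differentiable at the density points of that set. By Alberti's theorem [32], the nondifferentiability set of a finite convex function on $\mathbb R^2$ is covered, up to zero length, by countably many $C^2$ curves. Hence every such function is differentiable $m$-almost everywhere.

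By Brenier's theorem [33], there is a finite convex function $\omega$ whose gradient carries Lebesgue measure on $[0,1]^2$ to $m$. Put
$$\Phi(v):=\max_{b\in[0,1]^2}\{\langle b,v\rangle-\omega(b)\}.$$
For almost every $b\in[0,1]^2$, the point $v_b:=\nabla\omega(b)$ lies on the graph of $s$, and $\partial\Phi(v_b)=\{b\}$.

Now let $I=J=\emptyset$ and
$$F=\Phi(x,y_1)+y_2,\qquad f=\sqrt{(y_1-s(x))^2+y_2^2}-(y_1-s(x)).$$
The function $f$ is convex in $y$ and Clarke regular. We have $V=0$ and $X=\{y_1\ge s(x),\ y_2=0\}$. For $b$ as above and $a=(b,a_2)$, the point $\bar z=(v_b,0)$ solves (BLPP$_a$).

The Clarke subdifferential of $f$ at $\bar z$ is
$$\{(-s'(\bar x)c_1,c_1,c_2):(c_1,c_2)\in\Delta\}.$$
Its polar is $T(X,\bar z)$, so $\partial^*$-ACQ holds. With $\partial^*F=\partial F$, however, (6) requires $(0,a_2-1)\in\operatorname{cone}\Delta$, that is, $a_2=1$. Thus multipliers fail to exist for almost every $a\in[0,1]^2\times\mathbb R$.

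We may instead use this function as an upper-level constraint and take the lower-level objective to be zero. The same computation then shows that admissibility cannot be omitted from Theorem 5.1(b).

The last example compares Theorem 5.2 with the exact and the asymptotic KKT conditions.

**Example 5.3** Let $x,y\in\mathbb R$, $I=J=\emptyset$, and $f=(x^2+y^2)^2$. Then $V(x)=x^4$ and $X=\mathbb R\times\{0\}$. The gradient of $f-V$ vanishes on $X$, so $\partial^*$-ACQ fails. Take $\bar z=0$ and $B=\{\nabla F(0)\}$.

The set $\partial_\varepsilon f(0)$ is the disc of radius $R_\varepsilon=4(\varepsilon/3)^{3/4}$, and $\partial_\varepsilon V(0)=[-R_\varepsilon,R_\varepsilon]$. For $\varepsilon>0$, the tests $p=\pm R_\varepsilon$ have the linearized cones $[0,\infty)(\pm1,0)$. Their union is $T(X,0)$.

For $F=y$, the origin is a solution without KKT multipliers. The rule of Theorem 5.2 holds with every accuracy $\eta>0$.

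For $F=x+2y$, we have $\rho=1$, so the rule rejects the origin. The asymptotic KKT conditions accept it. Indeed, at $(-t,-t)$ with $\lambda_t=1/(4t^3)$,
$$\nabla F+\lambda_t\nabla(f-V)=0,\qquad\lambda_t(f-V)=3t/4\to0\quad\text{as }t\downarrow0.$$

## 6 Conclusion

For a jointly convex lower level and admissible convexifactors, the Abadie condition yields exact multipliers for almost every linear perturbation of the leader's objective, with no closedness or calmness assumption. The reason is that generic solutions remain solutions under small tilts along the subgradients of the active convex and DC constraints. The conclusion can fail for individual objectives. Without joint convexity, it can fail on a set of perturbations of positive measure.

For DC upper-level constraints, the ε-subdifferential rule is necessary without the Abadie condition. Under (BS), and in particular under lower-level regularity, it characterizes first-order stationarity.
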